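\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\tr}{tr}

\title{Collapse and Condensation in Generative Diffusion\\ on a Hidden Manifold: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a diffusion model driven by the empirical score of $P=e^{\alpha N}$ points in $N$ dimensions, drawn from a hidden manifold of dimension $D=\alpha_DN$. Achilli, Ambrogioni, Lucibello, M\'ezard and Ventura computed by the replica method the time $t_c$ at which trajectories collapse on a training point, and identified it with the condensation of a Random Energy Model. We give a short and complete proof, for general non-linearities and all $\alpha,\alpha_D>0$. The proof includes the replica formula for $t_c$, which so far rested on the adaptive interpolation theorem for generalized linear models. Its main step is an exact identity: revealing a random direction orthogonal to the latent vector leaves the same model in one dimension less. We also prove that the onset time satisfies $t_o>t_c$. The numerically observed inequality $t_g<t_c$ for the generalization time is proved for linear manifolds, and for regular non-linear ones with small $\alpha_D$.
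\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process \cite{song}. If the drift is the score of the noised training set, the reverse process ends on a training point. Ref.~\cite{bbbm} located the time at which this point is selected by means of the Random Energy Model (REM) \cite{derrida}, in parallel with the theory of dense associative memories \cite{lm}. Ref.~\cite{source} extended the analysis to the Hidden Manifold Model (HMM). Its main result is a formula for the collapse time, together with the equivalence of collapse and condensation.

Two further works are closest to ours. Ref.~\cite{hkg} uses the REM to show, for general data, that collapse occurs when a mutual information equals $\log P$. Ref.~\cite{gvm} recognizes that for the HMM this is the mutual information of a generalized linear model, and takes its value from Ref.~\cite{bkmmz}. The difficulty of that route lies in the last step. The proof in Ref.~\cite{bkmmz} (Section 4 and Appendices A--E of its supplement) requires concentration of the overlap along an interpolation path defined by a differential equation. That theorem covers many more priors than the HMM needs. By using the rotational invariance of the Gaussian prior, we obtain the formula from two applications of the chain rule. The overlap never has to concentrate around a deterministic value, and the large deviation function of the REM is never computed. The plan is the following.

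\begin{itemize}
\item Sections \ref{sec:data}--\ref{sec:rem} fix the model and give the sampling estimate that replaces the solution of the REM.
\item Section \ref{sec:memo} states the main theorem and reduces it to one law of large numbers. It then treats the onset time.
\item Section \ref{sec:gen} treats the generalization time.
\item Appendix \ref{app:zeta} proves the law of large numbers, and with it the replica formula. Appendix \ref{app:scale} extracts the scaling of $t_c$.
\end{itemize}
Sections \ref{sec:onset} and \ref{sec:gen} are complements, and the main theorem does not depend on them.

Several ideas are borrowed. Thresholding the information density comes from channel coding \cite{shannon,hv}, and Lemma \ref{lem:sample} is the importance sampling argument of Ref.~\cite{cd}. The lower bound in Appendix \ref{app:zeta} is a cavity scheme in the sense of Refs.~\cite{ass,lelarge}. The upper bound is a straight-line interpolation, in the spirit of Ref.~\cite{guerra} and of the Hamilton--Jacobi approach \cite{dm}. Adding one measurement at a time follows Ref.~\cite{rp}, with the projection argument of Ref.~\cite{df}. The use of a weak Gaussian observation to make a posterior covariance small is from Refs.~\cite{eldan,em}. The step we have not seen elsewhere is Eq.~\eqref{eq:col}, combined with a one-dimensional projection, in place of the cavity computation for a latent coordinate.

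\section{The Data Model}\label{sec:data}

The data are $\xi^\mu=g(Fz^\mu/\sqrt D)$, $\mu=1,\dots,P$, where $F\in\mathbb R^{N\times D}$ and $z^\mu\in\mathbb R^D$ have independent standard Gaussian entries. The function $g$ acts on each coordinate. We assume that it is continuous almost everywhere, grows at most polynomially, and is not almost everywhere constant. Limits are taken as $N\to\infty$ with
\[
N^{-1}\log P\to\alpha\in(0,\infty),\qquad D/N\to\alpha_D\in(0,\infty).
\]
We write $p_0$ for the law of a data point given $F$. The symbols $\E$ and $\PP$ include the average over $F$, and ``w.h.p.'' means with probability tending to one.

\section{Diffusion with the Empirical Score}

Put $E(\xi,x)=\|x-\xi\|^2/2t$ and
\begin{equation}\label{eq:U}
U_t(x)=-\log\int e^{-E(\xi,x)}\,p_0(d\xi)\ \ge 0 .
\end{equation}
The true and empirical densities at time $t$ are
\[
p_t(x)=\frac{e^{-U_t(x)}}{(2\pi t)^{N/2}},\qquad
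p_t^{emp}(x)=\frac{1}{P(2\pi t)^{N/2}}\sum_\mu e^{-E(\xi^\mu,x)} .
\]
The forward process is a Brownian motion $x_t$ started at a uniformly chosen data point. As in Ref.~\cite{source}, the process driven by $\nabla\log p_t^{emp}$ is identified with its time reversal. Along the trajectory,
\[
\nabla\log p_t^{emp}(x_t)=\sum_\mu w_\mu(t)\frac{\xi^\mu-x_t}{t},\qquad
w_\mu(t)=\frac{e^{-E(\xi^\mu,x_t)}}{\sum_{\mu'}e^{-E(\xi^{\mu'},x_t)}} .
\]
By Bayes' rule, $w_\mu(t)$ is the probability that the chosen label is $\mu$, given the data and $(x_s)_{s\ge t}$. By symmetry we may call the chosen point $\xi^1$ when computing averages. Thus $x_t=\xi^1+\sqrt t\,\omega$, with $\omega$ standard Gaussian.

\section{The Random Energy Model and Information Theory}\label{sec:rem}

The REM of the problem has partition function $Z=\sum_{\mu\ge2}e^{-E(\xi^\mu,x_t)}$. Its annealed value is $Z_{ann}=(P-1)e^{-U_t(x_t)}$, and its generating function is
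\[
\zeta_{N,t}(\lambda)=\frac1N\,\E\log\int e^{-\lambda E(\xi,x_t)}\,p_0(d\xi),\qquad\lambda>0 .
\]
Define the information density and the posterior by
\[
\iota(\xi,x)=U_t(x)-E(\xi,x),\qquad \pi_x(d\xi)=e^{\iota(\xi,x)}p_0(d\xi).
\]
If $\xi\sim\pi_{x_t}$, then $(F,\xi,x_t)$ has the law of $(F,\xi^1,x_t)$. This is the Nishimori identity.

\begin{lemma}\label{lem:sample}
Let $x$ be independent of the data given $F$, with $\E\|x\|^4=O(N^2)$, and draw $\xi\sim\pi_x$. Suppose that $\iota(\xi,x)/N$ converges in probability to a constant smaller than $\alpha$. Then for vector-valued functions $\psi$ with $\E\|\psi(\xi,x)\|^2\le1$,
\[
\E\Big\|\frac1P\sum_\mu e^{\iota(\xi^\mu,x)}\psi(\xi^\mu,x)-\int\psi(\cdot,x)\,d\pi_x\Big\|\to0 .
\]
Moreover $\rho=p_t^{emp}(x)/p_t(x)$ satisfies $\E|\rho-1|\to0$ and $\E\log\rho=o(N)$.
\end{lemma}

\begin{proof}
Take $\alpha'$ strictly between the constant and $\alpha$, and split $\psi$ according to whether $\iota\le\alpha'N$. Given $(F,x)$, the first part is an average of independent terms, and its mean squared error is at most $e^{\alpha'N}/P$. The second part contributes at most $2\,\PP(\iota(\xi,x)>\alpha'N)^{1/2}$, by Cauchy--Schwarz. The choice $\psi=1$ gives $\E|\rho-1|\to0$. Finally $-\log\rho\le\log P+E(\xi^1,x)$, and the right side is $O(N)$ in $L^2$. With Jensen's inequality this gives $0\le-\E\log\rho\le\log2+O(N)\,\PP(\rho<1/2)^{1/2}$.
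\end{proof}

We use freely the textbook properties of differential entropy $h$, mutual information $I$ and divergence $\KL$. We also use the Gaussian Poincar\'e inequality: an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. Finally, let $C_r$ be the conditional covariance of a square-integrable vector $X$ given $\sqrt rX+\eta$, with $\eta$ independent and standard Gaussian. Then $\E\tr C_r$ is non-increasing, and
\begin{equation}\label{eq:immse}
\frac{d}{dr}I(X;\sqrt rX+\eta)=\frac12\E\tr C_r,\qquad \frac d{dr}\E\tr C_r=-\E\tr C_r^2 .
\end{equation}
Both identities follow from Gaussian integration by parts; see \cite{gsv} and \cite[Eq.~(2.25)]{em}. The second is needed only for bounded $X$.

\section{Memorization on the Hidden Manifold}\label{sec:memo}

For independent standard Gaussian scalars $V,W,\omega$ and $q\in[0,1]$, set
\[
u=\sqrt q\,V+\sqrt{1-q}\,W,\qquad y=g(u)+\sqrt t\,\omega,\qquad J_t(q)=h(y\,|\,V)-h(\sqrt t\,\omega).
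\]
Define
\begin{equation}\label{eq:I}
\cI(t)=\min_{0\le q<1}\big\{J_t(q)+\alpha_D\,c(q)\big\},\qquad c(q)=-\tfrac12\big(q+\log(1-q)\big).
\end{equation}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] \emph{Collapse time.} For every $t>0$, $\zeta_{N,t}(1)\to\zeta_t(1):=-\frac12-\cI(t)$. The function $\cI$ is continuous and decreases strictly to zero. Hence the equation
\[
\alpha+\zeta_{t_c}(1)=-\tfrac12,\qquad\text{that is,}\qquad\cI(t_c)=\alpha,
\]
has at most one root. Put $t_c=0$ if it has none.
\item[(b)] \emph{Collapse.} For $t<t_c$, $\inf_{0<s\le t}w_1(s)\to1$ in probability. For $t>t_c$, $\max_\mu w_\mu(t)\to0$ in probability. For every $t$, the entropy $-\frac1N\sum_\mu w_\mu\log w_\mu$ converges in $L^1$ to $(\alpha-\cI(t))_+$.
\item[(c)] \emph{True and empirical distributions.} For $t>t_c$, $\E\|p_t^{emp}-p_t\|_{L^1}\to0$ and $\E\KL[p_t\,|\,p_t^{emp}]=o(N)$. The two scores at $x_t$ differ by $o(\sqrt N)$ in probability.
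\item[(d)] \emph{Condensation.} Every limit point $\zeta_t$ of the functions $\zeta_{N,t}$ has $\zeta_t'(1)=-\frac12$. The condensation condition $\alpha+\zeta_t(1)-\zeta_t'(1)=0$ is therefore the equation for $t_c$. For $t>t_c$, $Z/Z_{ann}\to1$ in probability. For $t<t_c$, this ratio is w.h.p.\ exponentially small.
\item[(e)] \emph{Scaling.} Let $T=[\alpha_D(e^{2\alpha/\alpha_D}-1)]^{-1}$. If $g$ is $L$-Lipschitz, then $t_c\le L^2T$. If $g$ is $C^1$ with $g'\ne0$ on some interval, there is $b=b(g)>0$ such that $t_c\ge bT$ whenever $\alpha_D\le b$.
\end{enumerate}
\end{theorem}

Eq.~\eqref{eq:I} is the replica-symmetric expression of Ref.~\cite{source} at $\lambda=1$. In the notation used there, insert the Nishimori values $q_d=1$, $\hat q_d=0$, $m=q_0=q$, and the stationary value $\hat m=\hat q_0=q/(1-q)$. Then $G_E=-\frac12-J_t(q)$, and the other terms add up to $-\alpha_Dc(q)$. The minimum selects the correct saddle point. Since $\alpha/\alpha_D=\lim(\log P)/D$, part (e) shows that the latent dimension sets the exponential scale of the number of data.

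Parts (a)--(d) rest on the following statement, proved in Appendix \ref{app:zeta}. Part (e) is proved in Appendix \ref{app:scale}.

\begin{proposition}\label{prop:lln}
For every $t>0$, $U_t(x_t)/N\to\cI(t)+\frac12$ in $L^1$. As a function of $1/t$, $\cI$ is concave and strictly increasing, and it tends to zero with $1/t$.
\end{proposition}

\subsection{Collapse Time}

Part (a) follows from $\zeta_{N,t}(1)=-\E U_t(x_t)/N$.

For (b), write $\iota_\mu=\iota(\xi^\mu,x_t)$. Since $\iota_1=U_t(x_t)-\|\omega\|^2/2$,
\begin{equation}\label{eq:iota}
\iota_1/N\to\cI(t)\quad\text{in }L^1 .
\end{equation}
Let $S=\sum_\mu e^{\iota_\mu}=P\,p_t^{emp}(x_t)/p_t(x_t)$, so that $w_1=e^{\iota_1}/S$. We have two exact averages:
\begin{equation}\label{eq:two}
\E\sum_{\mu\ge2}e^{\iota_\mu}=P-1,\qquad \E\,\frac PS=\E\int p_t^{emp}\,\frac{p_t}{p_t^{emp}}\,dx=1 .
\end{equation}
With $M=\max(e^{\iota_1},P)$ they give $\E[S/M]\le2$ and $\E[M/S]\le2$. Hence
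\[
\E\,\big|\log w_1+(\log P-\iota_1)_+\big|=\E\,|\log(S/M)|\le4 ,
\]
and $-\frac1N\log w_1\to(\alpha-\cI(t))_+$ in $L^1$. The entropy of the weights is the conditional mean of minus the log-weight of the chosen label, so it has the same limit. For $t>t_c$ we obtain $\E\sum_\mu w_\mu^2=\E w_1\to0$.

For $t<t_c$, Eq.~\eqref{eq:two} and Markov's inequality give w.h.p.\ $1/w_1-1\le NPe^{-\iota_1}$, which tends to zero in probability. Let $\hat\mu$ be the label of largest weight at time $t$. As $s$ decreases from $t$, $1-w_{\hat\mu}(s)$ is a non-negative martingale whose mean tends to zero. By Doob's maximal inequality its supremum tends to zero in probability. Since $\hat\mu$ is w.h.p.\ the chosen label, (b) is proved.

For (c), apply Lemma \ref{lem:sample} to a fresh point $x\sim p_t$. Its hypothesis is Eq.~\eqref{eq:iota}, by the Nishimori identity. The conclusions about $\rho$ are the first two claims. For $\psi=(\xi-x)/\sqrt{Nt}$ the lemma gives $\E\|\rho\nabla\log p_t^{emp}(x)-\nabla\log p_t(x)\|=o(\sqrt N)$. Here $\rho\to1$ and $\E\|\nabla\log p_t(x)\|^2\le N/t$, so the scores at $x$ differ by $o(\sqrt N)$ in probability. The first claim transfers this from $x$ to $x_t$.

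\subsection{Collapse Coincides with Condensation}

We have $\zeta_{N,t}(\lambda)-\zeta_{N,t}(1)=\frac1N\E\log\int e^{-(\lambda-1)E}\,d\pi_{x_t}$. By the Nishimori identity, the energy in this formula has the overall law of $\|\omega\|^2/2$. Jensen's inequality, applied once to the integral and once to $\E$, gives
\[
-\frac{\lambda-1}{2}\ \le\ \zeta_{N,t}(\lambda)-\zeta_{N,t}(1)\ \le\ -\frac12\log\lambda .
\]
The two bounds do not depend on $N$ and are tangent at $\lambda=1$. Thus $\zeta_t'(1)=-\frac12$.

For $t>t_c$, Lemma \ref{lem:sample} applied to $\xi^2,\dots,\xi^P$ gives $Z/Z_{ann}\to1$. For $t<t_c$, take $0<\delta<\cI(t)-\alpha$ and let $\mathcal B=\{\xi:E(\xi,x_t)\le N(\frac12+\delta)\}$. Then $P\,p_0(\mathcal B)\le Pe^{N(1/2+\delta)-U_t(x_t)}\to0$ in probability, so w.h.p.\ none of $\xi^2,\dots,\xi^P$ lies in $\mathcal B$. The mean contribution to $Z/Z_{ann}$ of the points outside $\mathcal B$ is
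\[
\E\,\pi_{x_t}(\mathcal B^c)=\PP\big(\|\omega\|^2>N(1+2\delta)\big),
\]
which is exponentially small. Markov's inequality completes (d).

These arguments used only Proposition \ref{prop:lln} and a fourth moment, so they apply to other data as well. Suppose that $p_0$ is centered Gaussian with covariance eigenvalues $v_k$. In the eigenbasis,
\begin{equation}\label{eq:gauss}
U_t(x)=\frac12\sum_{k=1}^N\Big[\log\Big(1+\frac{v_k}t\Big)+\frac{x_k^2}{v_k+t}\Big],\qquad
\cI(t)=\frac12\int\log\Big(1+\frac vt\Big)\varrho(dv),
\end{equation}
where $\varrho$ is the limiting spectrum. For the linear manifold $g(u)=u$, $\varrho$ is the Marchenko--Pastur limit of the spectrum of $FF^\top/D$. For the homogeneous model, with $D$ eigenvalues $\sigma^2/\alpha_D$ and the rest zero, one finds $t_c=\sigma^2T$.

\subsection{Onset Time and Basins}\label{sec:onset}

The onset time $t_o$ is the supremum of the times at which a data point dominates the mixture at its own location, in the sense that $\sum_{\mu\ge2}e^{-E(\xi^\mu,\xi^1)}$ is w.h.p.\ exponentially small.

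\begin{proposition}
Whenever $t_c>0$, one has $t_o>t_c$.
\end{proposition}

\begin{proof}
The function $U_t(x)-\|x\|^2/2t$ is concave, being minus a log-Laplace transform. For $x^\pm=\xi^1\pm\sqrt s\,\omega$ this gives
\begin{equation}\label{eq:semi}
U_t(\xi^1)\ge\tfrac12\big[U_t(x^+)+U_t(x^-)\big]-s\|\omega\|^2/2t .
\end{equation}
Both points have law $p_s$, so w.h.p.\ $p_t(x^\pm)\le Np_s(x^\pm)$ by Markov's inequality. Proposition \ref{prop:lln} at time $s$ then yields, w.h.p.,
\[
U_t(\xi^1)/N\ge\cI(s)+\tfrac12\big[1+\log(s/t)-s/t\big]-o(1).
\]
Take $s=(1-\delta)t_c$ and $t=(1+\delta)t_c$ with $\delta$ small. The bracket is $O(\delta^2)$. By concavity and strict monotonicity in $1/t$, $\cI(s)-\alpha$ is at least a positive constant times $\delta$. So w.h.p.\ $Pe^{-U_t(\xi^1)}$ is exponentially small. It bounds the conditional mean of the sum, and Markov's inequality concludes.
\end{proof}

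In the two Gaussian models we can be explicit. Let $x=\xi^1+\sqrt R\,\omega$ with $0\le R\le t$, and $\xi\sim\pi_x$. Given $x$, the coordinate $\xi_k$ is Gaussian with mean $v_kx_k/(v_k+t)$ and variance $v_kt/(v_k+t)$. By Eq.~\eqref{eq:gauss}, $\iota(\xi,x)$ is, given $F$, a sum of independent terms of bounded variance. Computing their means gives, in probability,
\begin{equation}\label{eq:clean}
\frac{\iota(\xi,x)}N\to\cI(t)-\frac{t-R}2\int\frac{v}{(v+t)^2}\,\varrho(dv).
\end{equation}
For $t>t_c$ this is smaller than $\alpha$, so Lemma \ref{lem:sample} applies to $\xi^2,\dots,\xi^P$ and shows that
\[
\frac1N\log\frac{\sum_{\mu\ge2}e^{-E(\xi^\mu,x)}}{e^{-E(\xi^1,x)}}\to\alpha-\cI(t)-\frac{t-R}{2t}\int\frac v{v+t}\,\varrho(dv).
\]
The zero in $R$ is the basin size found in Ref.~\cite{source}. The zero in $t$ at $R=0$ is $t_o$.

\section{Generalization on the Hidden Manifold}\label{sec:gen}

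Let $\xi^0$ be a fresh data point. The time-dependent part of the divergence between $p_0$ and $p_t^{emp}$ is $\tilde D_N(t)=-\frac1N\E\log p_t^{emp}(\xi^0)$. Let $t_g$ be the upper limit of any sequence of minimizers of $\tilde D_N$. Ref.~\cite{source} observes $t_g<t_c$ numerically for linear $g$ and for $\tanh$. Ref.~\cite{bm} found the analogous effect for kernel density estimation.

\begin{proposition}
(i) For $g(u)=u$, $t_g<t_c$ for all $\alpha,\alpha_D$.

(ii) Let $g$ satisfy both hypotheses of Theorem \ref{thm:main}(e), as $\tanh$ does. For all $\alpha$ and all $\alpha_D<\min(b,b/6L^2)$, one has $t_g\le(6L^2/b)\,\alpha_D\,t_c<t_c$. In particular $t_g/t_c\to0$ as $\alpha_D\to0$.
\end{proposition}

\begin{proof}
By Jensen's inequality, $\tilde D_N(t)\ge G_N(t):=-\frac1N\E\log p_t(\xi^0)$.

(i) By Eq.~\eqref{eq:gauss}, $t_c>0$. At $R=0$ the limit in Eq.~\eqref{eq:clean} is smaller than $\alpha$ at $t_c$, hence also at some time $s<t_c$. Lemma \ref{lem:sample} gives $\tilde D_N(s)=G_N(s)+o(1)$. The mean eigenvalue is $1$, so
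\[
G_N'(t)=\frac1{2N}\E\sum_k\frac t{(v_k+t)^2}\ge\frac t{2(1+t)^2}.
\]
For each $\delta>0$ and large $N$, all $t\ge s+\delta$ therefore have $\tilde D_N(t)>\tilde D_N(s)$. Thus $t_g\le s$.

(ii) Put $s=(6L^2/b)\alpha_Dt_c<t_c$. Averaging Eq.~\eqref{eq:semi} at equal times gives $G_N(t)\ge\frac1Nh(x_t|F)-\frac12$, and this entropy increases with $t$. Since $\cI(s)>\alpha$,
\[
\inf_{t\ge s}\tilde D_N(t)\ge\alpha+\tfrac12\log(2\pi s)-o(1).
\]
Let $d_N=\frac1N\E\min_\mu\|\xi^0-\xi^\mu\|^2$. Keeping only the nearest point in the mixture gives
\[
\tilde D_N(d_N)\le\alpha+\tfrac12\log(2\pi e\,d_N)+o(1).
\]
To bound $d_N$, choose the $z^\mu$ that makes the smallest angle with $z^0$. This choice is independent of $F$ and of the norms. For $0<\gamma<1$, the spherical cap of cosine $\gamma$ has measure $(1-\gamma^2)^{D/2+o(D)}$. So the best cosine exceeds $\gamma$ w.h.p.\ if $1-\gamma^2>e^{-2\alpha/\alpha_D}$. Then
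\[
d_N\le L^2\,\E\|z^0-z^\mu\|^2/D\le2L^2(1-\gamma)+o(1).
\]
It follows that $\limsup d_N\le2L^2e^{-2\alpha/\alpha_D}\le2L^2\alpha_DT\le s/3$. As $e<3$, we get $t_g\le s$.
\end{proof}

\section{Conclusions}

Collapse and condensation both compare one information density with $\log P$. For the HMM its limit follows from two increments of the mutual information, one in the number of coordinates and one in the latent dimension. This proves the formula for $t_c$ and its equivalence with condensation for all values of the parameters.

For non-linear $g$, Ref.~\cite{source} also evaluates $t_o$ and $t_g$ numerically, using a replica-symmetric approximation away from the Nishimori line. We do not prove that this approximation is exact. Nor do we prove the observed inequality $t_g<t_c$ outside the two cases of Section \ref{sec:gen}.

\appendix
\section{Computation of the Generating Function}\label{app:zeta}

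We prove Proposition \ref{prop:lln}. The time is fixed and is dropped from the notation when possible.

\subsection{Continuity and the scalar channel}

We begin with a variant of the Wasserstein continuity of entropy \cite{pw}.

\begin{lemma}\label{lem:cont}
Let $\xi,\xi'$ be square-integrable random vectors and $F$ any random element. Define $U,U'$ by Eq.~\eqref{eq:U} from the laws $p_0,p_0'$ of $\xi,\xi'$ given $F$. Put $x=\xi+\sqrt t\,\omega$ and $x'=\xi'+\sqrt t\,\omega$, with $\omega$ independent and standard Gaussian, and let $\Delta=\E\|\xi-\xi'\|^2/2t$. Then
\[
\big\|\sqrt{U(x)}-\sqrt{U'(x')}\big\|_{L^2}\le\sqrt\Delta+\big(\Delta+\sqrt{2\Delta}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The Gibbs variational principle reads
\begin{equation}\label{eq:gibbs}
\sqrt{U'(x)}=\inf_\nu\Big\{\frac1{2t}\int\|x-\chi\|^2\,\nu(d\chi)+\KL[\nu\,|\,p_0']\Big\}^{1/2}.
\end{equation}
By the triangle inequality in $L^2(\nu)$, this is an infimum of $(2t)^{-1/2}$-Lipschitz functions of $x$. Replacing $x'$ by $x$ thus costs at most $\sqrt\Delta$. Next, $(\sqrt U-\sqrt{U'})^2\le|U-U'|=|\log(p_t/p_t')|$. By Pinsker's inequality,
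\[
\int p_t\Big|\log\frac{p_t}{p_t'}\Big|\le\KL[p_t\,|\,p_t']+2\int(p_t'-p_t)_+\le\KL[p_t\,|\,p_t']+\sqrt{2\KL[p_t\,|\,p_t']}.
\]
Finally $\E\KL[p_t\,|\,p_t']\le\Delta$, by joint convexity of the divergence.
\end{proof}

Apply the lemma in dimension one with $F=V$, where $\E U=J(q)+\frac12$. It shows that $J(q)$ depends continuously on $g$ in the Gaussian $L^2$ norm, uniformly in $q$. The same is then true of $\cI$. It also shows that $J$ is continuous on $[0,1]$ for Lipschitz $g$, and so, by density, for all $g$. In particular the minimum in Eq.~\eqref{eq:I} is attained.

The function $J$ is \emph{concave and non-increasing} in $q$. This is known \cite{bkmmz}, and here is a direct argument. Write $u=u_1+\dots+u_k$ with independent $\mathcal N(0,1/k)$ terms. By independence and exchangeability, for $0\le j<k$,
\[
J\Big(\frac jk\Big)-J\Big(\frac{j+1}k\Big)=I(u_{j+1};y\,|\,u_1,\dots,u_j)=I(u_k;\,y,u_1,\dots,u_j).
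\]
The right side is non-negative and non-decreasing in $j$. Continuity gives the claim.

By Eq.~\eqref{eq:immse}, applied given $V$, $J_t(q)$ is concave in $1/t$ and at most $\E\operatorname{Var}(g(u)|V)/2t$. For $q<1$ it increases strictly with $1/t$, because the law of $g(u)$ given $(V,y)$ is not a point mass. Taking the minimum over $q$ proves the second sentence of Proposition \ref{prop:lln}.

\subsection{One more coordinate, one less latent dimension}

Until Section \ref{app:last}, $g$ is bounded and Lipschitz, and the latent vector lies on the unit sphere of $\mathbb R^d$, whose uniform measure is $\sigma_d$.

Let $\nu$ be any law on this sphere, with mean $m$, covariance $C$ and overlap $Q=\|m\|^2$. Draw $z\sim\nu$ and an independent standard Gaussian $f\in\mathbb R^d$, and put $y=g(f\cdot z)+\sqrt t\,\omega$. Let $a$ be a uniform unit vector orthogonal to $z$. Define
\[
A(\nu)=I(z;y\,|\,f),\qquad B(\nu)=\KL[\text{law of }a\,|\,\sigma_d].
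\]
These two quantities produce the two terms of Eq.~\eqref{eq:I}.

\begin{lemma}\label{lem:AB}
For every $\epsilon>0$ there is $K\ge2$ such that, for all $d\ge K$ and all $\nu$,
\[
|A(\nu)-J(Q)|\le\epsilon+K\tr C^2,\qquad A(\nu)+\alpha_DB(\nu)\ge\cI-\epsilon-K\tr C^2 .
\]
\end{lemma}

\begin{proof}
Both $A$ and $J$ are uniformly bounded, and $B\ge0$. If the lemma failed, there would be counterexamples with $d\to\infty$, $\tr C^2\to0$ and $Q\to q\in[0,1]$. It suffices to show that along such a sequence $A\to J(q)$ and $\liminf B\ge c(q)$, where $c(1)=\infty$.

For independent $z,z'\sim\nu$, the products $z\cdot m$ and $z\cdot z'$ have mean $Q$. Their variances are $m^\top Cm$ and $\tr C^2+2m^\top Cm$. Since $m^\top Cm\le(\tr C^2)^{1/2}$, both products tend to $q$ in probability.

\emph{The limit of $A$.} Fix $y$, and let $\phi(u)$ be the density of $\mathcal N(g(u),t)$ at $y$. Compare
\[
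p(y|f)=\int\phi(f\cdot z)\,\nu(dz),\qquad\bar p(y|f)=\E_W\,\phi\big(f\cdot m+\sqrt{1-Q}\,W\big).
\]
Their conditional entropies exceed $h(\sqrt t\,\omega)$ by $A(\nu)$ and $J(Q)$ respectively. Let $k(\gamma)=\E\,\phi(u)\phi(u')$ for standard Gaussians $u,u'$ with correlation $\gamma$. This function is continuous on $[-1,1]$, so
\[
\E_f(p-\bar p)^2=\E\,k(z\cdot z')-2\,\E\,k(z\cdot m)+k(Q)\to0 .
\]
As $g$ is bounded, both densities are at most a constant times $e^{-y^2/4t}$. On bounded intervals, $s\log s$ is uniformly continuous and is $O(\sqrt s)$. By dominated convergence in $y$, the difference of the entropies tends to zero.

\emph{The limit of $B$.} We may assume $q>0$. Let $\hat m=m/\|m\|$. Given $z$, the variable $a\cdot\hat m$ is distributed as $\sqrt{1-(z\cdot\hat m)^2}$ times a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hence $\sqrt d\,a\cdot\hat m$ converges in law to $\mathcal N(0,1-q)$. Under $\sigma_d$ the same statistic converges to $\mathcal N(0,1)$. Data processing and joint lower semicontinuity of the divergence give
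\[
\liminf B\ge\KL[\mathcal N(0,1-q)\,|\,\mathcal N(0,1)]=c(q).\qedhere
\]
\end{proof}

Now take $z\sim\sigma_d$. Let the observation $O$ consist of $n$ conditionally independent pairs $(f_i,y_i)$ as above, and of the side observation $(\tau,\sqrt{r+\tau}\,z+\eta)$. Here $r\ge0$, $\eta$ is standard Gaussian and $\tau$ is uniform on $[0,\sqrt N]$. Put $I(n,d,r)=I(z;O)$, and let $\nu$ be the law of $z$ given $O$. Since $\tr C=1-Q$, Eq.~\eqref{eq:immse}, applied given $\tau$ and the pairs, yields
\begin{equation}\label{eq:r}
\partial_rI=\tfrac12\E(1-Q),\qquad\E\tr C^2=\partial_r\E Q\le N^{-1/2}.
\end{equation}
The inequality holds because $\E Q$ is a moving average, over a window of length $\sqrt N$, of a function with values in $[0,1]$.

The chain rule gives two exact identities:
\begin{align}
I(n+1,d,r)-I(n,d,r)&=\E A(\nu),\label{eq:row}\\
I(n,d,r)-I(n,d-1,r)&=I(a;O)=\E B(\nu).\label{eq:col}
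\end{align}
The first is immediate. For the second, draw $a\perp z$ independently of $O$ given $z$. Its marginal law is $\sigma_d$, and
\[
I(z;O)=I(z,a;O)=I(a;O)+I(z;O\,|\,a).
\]
Given $a$, the vector $z$ is uniform on the unit sphere of $a^\perp$. The components along $a$ of the $f_i$ and of the side observation are independent noise. Therefore $I(z;O|a)=I(n,d-1,r)$.

\subsection{Matching bounds}

Fix $\epsilon>0$, take $K$ from Lemma \ref{lem:AB}, and let $N$ be large.

\emph{Lower bound.} Set $r=0$ and omit it. The increment $I(a;O)$ in Eq.~\eqref{eq:col} can only grow with $n$. Lemma \ref{lem:AB} for the posterior at $(n-1,d)$, together with Eq.~\eqref{eq:r}, therefore gives
\[
\big[I(n,d)-I(n-1,d)\big]+\alpha_D\big[I(n,d)-I(n,d-1)\big]\ge\cI-2\epsilon\qquad(n\ge1,\ d\ge K).
\]
Start a random walk at $(N,D)$. At each step lower $n$ by one with probability $1/(1+\alpha_D)$, and otherwise lower $d$ by one. Stop when $n=0$ or $d<K$. Each step lowers $I$ on average by at least $(\cI-2\epsilon)/(1+\alpha_D)$. The number of steps is at most $N+D$, and by the law of large numbers its mean is $(1+\alpha_D)N+o(N)$. Since $I\ge0$,
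\[
\liminf I(N,D,0)/N\ge\cI-2\epsilon .
\]

\emph{Upper bound.} Let $q$ attain the minimum in Eq.~\eqref{eq:I}, and put $\theta=2\alpha_Dc'(q)=\alpha_Dq/(1-q)$. Then
\begin{equation}\label{eq:tangent}
J(Q)\le J(q)-\tfrac\theta2(Q-q)\qquad\text{for all }Q\in[0,1].
\end{equation}
For $q=0$ this is monotonicity. For $q>0$, take a supporting line of the concave function $J$ at $q$. Its sum with $\alpha_Dc$ is minimal at $q$, so its slope is $-\theta/2$.

Now trade $\theta$ units of side observation for one pair $(f_i,y_i)$. By Eqs.~\eqref{eq:r}, \eqref{eq:row}, \eqref{eq:tangent} and Lemma \ref{lem:AB}, with the posterior taken at $(n,D,r)$,
\begin{align*}
I(n+1,D,r)-I(n,D,r+\theta)&\le\E\big[J(Q)-\tfrac\theta2(1-Q)\big]+\epsilon+\frac{K+\theta^2}{\sqrt N}\\
&\le J(q)-\frac{\alpha_Dq}2+2\epsilon .
\end{align*}
Sum over $n=0,\dots,N-1$ with $r=\theta(N-n-1)$. The left side telescopes to $I(N,D,0)-I(0,D,\theta N)$. Since Gaussians maximize entropy at given covariance,
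\[
I(0,D,\theta N)\le\frac D2\log\Big(1+\frac{\theta N+\sqrt N}D\Big)=-\frac{\alpha_DN}2\log(1-q)+o(N).
\]
Thus $\limsup I(N,D,0)/N\le J(q)+\alpha_Dc(q)+2\epsilon=\cI+2\epsilon$.

At $r=0$ the side observation carries at most $\sqrt N/2$ of information, by Eq.~\eqref{eq:immse}. We have proved that, for $z\sim\sigma_D$ and bounded Lipschitz $g$,
\begin{equation}\label{eq:mean}
\frac1N\,I\big(z;\,g(Fz)+\sqrt t\,\omega\,\big|\,F\big)\to\cI .
\end{equation}

\subsection{Fluctuations and general non-linearities}\label{app:last}

For this spherical model, Eq.~\eqref{eq:mean} says that $\E U(x_t)/N\to\cI+\frac12$. By rotational invariance the law of $U(x_t)$ does not depend on $z$, so fix $z$. Write the Gibbs principle \eqref{eq:gibbs} on the latent sphere:
\[
\sqrt{U(x_t)}=\inf_\nu\Big\{\frac1{2t}\int\big\|g(Fz)+\sqrt t\,\omega-g(Fz')\big\|^2\nu(dz')+\KL[\nu\,|\,\sigma_D]\Big\}^{1/2}.
\]
As $z$ and $z'$ are unit vectors, this is Lipschitz in $(F,\omega)$ for the Euclidean norm, with a constant independent of $N$. By the Poincar\'e inequality its variance is $O(1)$. Hence $\sqrt{U(x_t)/N}\to(\cI+\frac12)^{1/2}$ in $L^2$.

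Return to a general $g$ and a Gaussian $z$. Choose a bounded Lipschitz $\tilde g$, and couple $\xi=g(Fz/\sqrt D)$ with $\xi'=\tilde g(Fz/\|z\|)$. For a standard Gaussian $u$ independent of $z$,
\[
\frac1N\E\|\xi-\xi'\|^2=\E\big[g(u\|z\|/\sqrt D)-\tilde g(u)\big]^2\to\E\big[g(u)-\tilde g(u)\big]^2 ,
\]
by continuity almost everywhere and polynomial growth. The limit can be made arbitrarily small. Lemma \ref{lem:cont} and the continuity of $\cI$ in $g$ then give $\sqrt{U(x_t)/N}\to(\cI+\frac12)^{1/2}$ in $L^2$ for the HMM. Squaring gives convergence in $L^1$, which completes the proof of Proposition \ref{prop:lln}.\qed

\section{Scaling of the Collapse Time}\label{app:scale}

We prove Theorem \ref{thm:main}(e). If $g$ is $L$-Lipschitz, then $J_t(q)\le\E\operatorname{Var}(g(u)|V)/2t\le L^2(1-q)/2t$. Put $X=L^2/(\alpha_Dt)$ and take $q=X/(1+X)$ in Eq.~\eqref{eq:I}. This gives $\cI(t)\le\frac{\alpha_D}2\log(1+X)$, hence $t_c\le L^2T$.

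Suppose next that $g$ is $C^1$ with $|g'|\ge\ell>0$ on $[u_0-2\delta,u_0+2\delta]$. The event
\[
|V-\sqrt q\,u_0|\le\delta,\qquad|W-\sqrt{1-q}\,u_0|\le\delta
\]
puts $u$ in this interval. Its probability is at least some $p>0$ independent of $q$. Given $V$ and this event, $g(u)$ has density at most $1/(p\ell\sqrt{1-q})$, and so entropy at least $\log(p\ell\sqrt{1-q})$. Conditioning on whether the event occurs can only lower $h(y|V)$. On the event, use the entropy power inequality $e^{2h(Y+Y')}\ge e^{2h(Y)}+e^{2h(Y')}$ for independent scalars. Off the event, the entropy of $y$ is at least that of the noise. With $\kappa=p^2\ell^2/(2\pi e)$ we obtain
\[
J_t(q)\ge\frac p2\log\Big(1+\frac{\kappa(1-q)}t\Big).
\]
For $\alpha_D\le p$, put $X=p\kappa/(\alpha_Dt)$. Bernoulli's inequality and $e^{-q}\ge1-q$ give
\[
J_t(q)+\alpha_Dc(q)\ge\frac{\alpha_D}2\log\Big[e^{-q}\Big(\frac1{1-q}+X\Big)\Big]\ge\frac{\alpha_D}2\log\Big(1+\frac Xe\Big).
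\]
Therefore $t_c\ge(p\kappa/e)\,T$, and we may take $b=\min(p,p\kappa/e)$.\qed

\end{document}
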